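# Stable Linear Models from Approximately Low-Rank Hankel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on sequences has a linear model with $r$ states exactly when its Hankel matrix has rank at most $r$. This paper proves a robust version of this equivalence. If the Hankel matrix is entrywise within $\delta$ of rank $r$, then one time-invariant model with at most $r$ states has error at most $C_r(n+1)\delta$ on every sequence of every length $n$. The constant depends only on $r$, and no singular value or spectral gap enters the bound. The same result holds in total variation for controlled processes under every policy. The model is the spectral estimator with a separate damping factor for each singular direction. In the entrywise setting we also give an efficient algorithm that learns it from queries. We prove $C_r\le(17r)^{2r+2}$, and show that linear growth in $n$ and superpolynomial growth in $r$ are both unavoidable.

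---

In sequence prediction an agent reads a stream of symbols and summarizes it in a state, from which it predicts the future. A linear model updates this state by multiplying it with one matrix per symbol. Weighted automata, hidden Markov models and Predictive State Representations (Littman et al., 2001) all have this form. The number of states needed is the rank of the Hankel matrix, which lists the prediction for every past and every future (Carlyle & Paz, 1971; Fliess, 1974). This theorem underlies both query learning (Beimel et al., 2000) and spectral learning (Hsu et al., 2012).

Real systems have low rank only approximately. A model fitted to such a system feeds its own errors back into its state, where they can grow exponentially. Perturbation bounds exclude this when the errors are small compared with the smallest retained singular value (Hsu et al., 2012), but a gradually decaying spectrum offers no such gap. Kulesza et al. (2014) showed that dropping arbitrarily small singular values can cause arbitrarily large prediction errors. Recent algorithms avoid the difficulty by giving up the linear update and solving a convex program at each step (Liu & Moitra, 2025; Golowich et al., 2025). To our knowledge it has remained open whether approximate rank $r$ alone guarantees an $r$-state linear model whose errors do not compound.

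We show that it does. After defining approximate rank (Section 1), we construct *damped spectral models* and bound their error (Section 2). We then show how to learn them (Section 3) and which features of the bound are necessary (Section 4).

## 1 Linear Models and Predictive States

An environment has a finite action set $\mathcal A$ and a finite observation set $\mathcal O$. A *word* is a finite string over $\mathcal A\times\mathcal O$, and $\emptyset$ is the empty word. Let $p(w)$ be the probability of the observations in $w$ when its actions are executed. Thus $p(\emptyset)=1$ and $\sum_o p(wao)=p(w)$ for every action $a$. Let $q(w)\in[-1,1]$ be the expected reward after $w$. The function to be modelled is $f=pq$. No Markov property is assumed.

A *linear model* with $m$ states is a function
$$g(w_1\cdots w_n)=\alpha A_{w_1}\cdots A_{w_n}\omega,$$
with a row vector $\alpha$, a column vector $\omega$ and $m\times m$ matrices $A_{ao}$. In a *time-varying* model the matrices and $\omega$ may also depend on the time step.

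A *plan* is a finite decision tree. It either stops, or it selects an action and continues with one plan for each observation. We identify a plan $\pi$ with the set of words at its leaves. For a function $x$ on words, define
$$\|x\|=\sup_\pi\sum_{v\in\pi}|x(v)|,\qquad (R_{ao}x)(v)=x(aov).$$
A *test* is a functional $\psi(x)=\sum_{v\in\pi}\pm x(v)$, so $\|x\|$ is the supremum of $|\psi(x)|$ over all tests. Joining plans under a common first action gives
$$\sum_o\|R_{ao}x\|\le\|x\|\quad\text{for every }a.\tag{1}$$

### 1.1 Approximate Rank

The *predictive state* of a history $u$ with $p(u)>0$ is the function $s_u(v)=f(uv)/p(u)$. It satisfies $\|s_u\|\le1$ and
$$R_{ao}s_u=\frac{p(uao)}{p(u)}\,s_{uao},\tag{2}$$
where the right side is zero if $p(uao)=0$. Throughout, $r\ge1$ and $0<\delta\le1$.

**Definition 1 (Approximate Rank).** The function $f$ has *$\delta$-rank at most $r$* if there is a linear space $V$ of dimension at most $r$ such that every predictive state $s_u$ has some $x\in V$ with $\|s_u-x\|\le\delta$.

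Two cases are of particular interest.

1. If there is a single observation, then $f$ is an arbitrary function $\mathcal A^*\to[-1,1]$ and a plan is one word. Definition 1 says that the Hankel matrix $(f(uv))_{u,v}$ is entrywise within $\delta$ of a matrix of rank at most $r$.
2. If $q=1$, then $s_u$ is the conditional law of the future. Distances are $\ell_1$ distances between trajectory laws, maximized over policies.

For example, the definition holds for a POMDP whose reachable beliefs lie within $\ell_1$ distance $\delta$ of an $r$-dimensional space. This is because the map from beliefs to predictive states is linear and does not increase norms.

## 2 Damped Spectral Models

Spectral learning builds a model from a finite block of the Hankel matrix. Choose $m\le r$ predictive states $b_1,\dots,b_m$ and tests $\phi_1,\dots,\phi_m$ such that $G=(\phi_j(b_i))_{ij}$ is invertible. We call these *anchors*, and we allow $m=0$. Write $\phi(x)$ for the row vector $(\phi_j(x))_j$ and $\psi(b)$ for the column vector $(\psi(b_i))_i$. Set
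$$z(s)=\phi(s)G^{-1},\qquad y(\psi)=G^{-1}\psi(b),\qquad \theta=4(r+1)^2\delta.$$

**Definition 2 (Dominant Anchors).** Let $\mathcal S$ be a set of predictive states and $\mathcal T$ a set of tests that contain the anchors. The anchors are *dominant* for $(\mathcal S,\mathcal T)$ if, for all $s\in\mathcal S$ and $\psi\in\mathcal T$:

- (a) all entries of $G^{-1}$ have magnitude at most $2/\theta$;
- (b) all entries of $z(s)$ have magnitude at most $2$;
- (c) all entries of $y(\psi)$ have magnitude at most $2$;
- (d) $|\psi(s)-z(s)Gy(\psi)|\le2\theta$.

This is a local maximum-volume condition, as used in matrix cross approximation (Goreinov & Tyrtyshnikov, 2001; Schork & Gondzio, 2020).

**Definition 3 (Damped Model).** Let $G=U\operatorname{diag}(\sigma_1,\dots,\sigma_m)W^\top$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_m$. Put $\sigma_{m+1}=\sigma_*=\theta/(2r)$ and $\Lambda=16r(16r+1)$. For $1\le i\le m+1$ let
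$$\lambda_i=\Lambda^{m+1-i}\sigma_*,\qquad d_i=\max\Big\{0,\ 1-\sum_{l\le i}\frac{\lambda_l}{\sigma_l}\Big\}.$$
With $Q=W\operatorname{diag}(d_1/\sigma_1,\dots,d_m/\sigma_m)U^\top$, the *damped model* is
$$\alpha=\phi(f)Q,\qquad A_{ao}=\big(\phi_j(R_{ao}b_i)\big)_{ij}\,Q,\qquad \omega=(b_i(\emptyset))_i.$$
For $m=0$ it is the zero function.

Replacing $Q$ by $G^{-1}$ gives the usual spectral estimator.

**Theorem 1 (Robust Realization).** *Let $f$ have $\delta$-rank at most $r$. Then there are anchors that are dominant for all predictive states and all tests. For any such anchors, the damped model $g$ has at most $r$ states and satisfies*
$$\sum_{w\in\pi}|f(w)-g(w)|\le C_r(n+1)\delta,\qquad C_r=(17r)^{2r+2},\tag{3}$$
*for every $n$ and every plan $\pi$ of depth at most $n$.*

Intuitively, the signal in direction $i$ has size about $\sigma_i$. Damping it at rate $\lambda_i/\sigma_i$ therefore costs about $\lambda_i$ per step, however small $\sigma_i$ is. Because projections need not be contractions in our norm, this damping also injects errors into the larger directions. The geometric spacing of the $\lambda_i$ lets each direction shed error at least as fast as the smaller ones supply it. Appendix A contains the proof.

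The bound does not depend on the number of actions or observations. Summing (3) with weights $\gamma^n$ shows that the model predicts the $\gamma$-discounted value of every history-dependent policy within $C_r\delta/(1-\gamma)^2$.

### 2.1 Time-Varying Models

In finite-horizon problems each time step may have its own approximating space, and the sum of these spaces can have large dimension. The next theorem keeps the number of states at $r$ in this case too.

**Theorem 2 (Time-Varying Realization).** *Suppose that, for every $t$, the predictive states of histories of length $t$ lie within $\delta$ of a space $V_t$ of dimension at most $r$. Then a time-varying model with at most $r$ states satisfies (3) for every $n$ and every plan of depth at most $n$.*

The construction, given in Appendix A, replaces damping by truncation. It tracks the error accumulated at each scale and discards a direction once this error outweighs it.

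With a single observation, Theorem 2 applies to tensors. If every unfolding of an order-$H$ tensor into its first $t$ and last $H-t$ indices is entrywise within $\delta$ of rank $r$, then the tensor is entrywise within $C_r(H+1)\delta$ of a tensor train of rank $r$.

## 3 Learning Damped Models

In this section there is a single observation and the learner may query $f$. The anchors are given by a set $I$ of histories and a set $J$ of words at which functions are evaluated.

Dominance over all words cannot be checked efficiently, but the error on one word depends on only a few states and tests. For a word $w$ of length $n$, write $w_{(i,t]}=w_{i+1}\cdots w_t$. For $0\le t\le n$ let
$$\mathcal S_t^w=\{s_{u\,w_{(i,t]}}: u\in I\cup\{\emptyset\},\ 0\le i\le t\},$$
$$\mathcal T_t^w=\{x\mapsto x(w_{(t,l]}\,v): v\in J\cup\{\emptyset\},\ t\le l\le n\}.$$

A *repair* treats the first condition of Definition 2 that fails:

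- If (a) fails at the entry $(G^{-1})_{ji}$, delete $b_i$ and $\phi_j$.
- If (b) fails at $z(s)_i$, replace $b_i$ by $s$.
- If (c) fails at $y(\psi)_j$, replace $\phi_j$ by $\psi$.
- If (d) fails, append $s$ and $\psi$ to the anchors.

**Algorithm 1: Learning a Damped Model**

1. Start with no anchors and $g=0$.
2. Receive a word $w$ and query $f(w)$.
3. If $|f(w)-g(w)|>C_r(|w|+1)\delta$, find $t$ such that the anchors are not dominant for $(\mathcal S^w_t,\mathcal T^w_t)$. Make one repair, and let $g$ be the new damped model.
4. Return to step 2.

**Theorem 3 (Proper Learning).** *Let $f:\mathcal A^*\to[-1,1]$ have $\delta$-rank at most $r$. The index $t$ in step 3 always exists. On any sequence of words, the error threshold is exceeded at most $K=r\log_2(1/\delta)$ times. Each update uses $O(r^2(|w|+1)^3+|\mathcal A|r^2)$ queries, polynomially many arithmetic operations, and one singular value decomposition of order at most $r$.*

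Appendix A contains the proof. The usual conversion (Angluin, 1987) gives a guarantee under any distribution on words. Draw words independently, and stop when a model survives $\lceil\varepsilon^{-1}\ln((K+1)/\eta)\rceil$ consecutive draws. By a union bound over the at most $K+1$ models, with probability at least $1-\eta$ the output meets the threshold outside a set of mass $\varepsilon$.

The theorem covers bounded adversarial noise. If the queried function is within $\delta$ of an $r$-state automaton on every word, then it has $\delta$-rank at most $r$. For fixed $r$, noise of order $\varepsilon/n$ therefore suffices to learn an $r$-state automaton with accuracy $\varepsilon$ at length $n$.

## 4 Lower Bounds

Both examples in this section have a single observation. Both allow the model to be time-varying and to use far more than $r$ states.

**Proposition 1 (Dependence on Length).** *Let $m,n\ge1$ and $n\delta\le1$. There is a function $f$ of $\delta$-rank at most $1$, over a finite alphabet, such that every model with $m$ states errs by at least $n\delta/5$ on some word of length $3n$.*

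Hence, for each fixed rank, Theorems 1 and 2 are optimal up to a constant factor.

**Proposition 2 (Dependence on Rank).** *There is a constant $c_0>0$ with the following property. For every sufficiently large $r$ there are $\delta$, $n$ and a function $f:\{0,1\}^*\to[-1,1]$ of $\delta$-rank at most $r$ such that every model with at most $2^{r^{c_0}}$ states errs by at least $r^{c_0\log r}(n+1)\delta$ on some word of length $n$.*

The second example combines many copies of a matrix inverse in a binary tree. No single copy has much influence, which keeps the approximate rank low. A linear model must nevertheless compute the inverse, and it has too few passes over the matrix to do so. Both proofs are in Appendix A.

## 5 Discussion

Gap-free guarantees were known for sums of squared errors (Kulesza et al., 2015; Balle et al., 2019), where orthogonal projections are contractions. Converting them to the norms used here can cost a factor exponential in the length. Cifuentes (2026) proves stability near a given finite-rank system, with a radius and a constant that depend on that system. His analysis uses the atomic norm of Hankel rows, which also appears in our proofs.

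The closest entrywise results concern tensor trains, that is, time-varying models. For a tensor of order $H$, Savostyanov (2014) obtains the factor $(2r+\kappa r+1)^{\lceil\log_2H\rceil}(r+1)^2$, where $\kappa$ is a condition number. Osinsky (2019) removes $\kappa$, leaving a power of $H$ whose exponent grows with $r$. Theorem 2 reduces this exponent to the optimal value one, although the earlier bounds remain better when $r$ is much larger than $\log H$. Those bounds come from a dyadic splitting of a fixed horizon, so they do not give a time-invariant model with $r$ states.

The learners of Liu & Moitra (2025) and Golowich et al. (2025) have guarantees polynomial in the rank, and the latter needs low rank only on average. Their outputs need not be linear models. Theorem 3 outputs a linear model, as the exact algorithm of Beimel et al. (2000) does. Proposition 2 shows that, for uniform error, this requirement has a superpolynomial price in the rank.

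Our results have three limitations. The best constant lies between $r^{\Omega(\log r)}$ and $r^{O(r)}$, and we do not determine it. The rank assumption is uniform over histories. Finally, as with other spectral estimators, predicted probabilities need not be nonnegative.

## 6 Conclusion

This paper shows that the equivalence between Hankel rank and linear models survives approximation. Approximate rank $r$ yields a time-invariant model with $r$ states whose error grows linearly with the sequence length, without any assumption on conditioning. The only change needed to the spectral estimator on dominant anchors is a rescaling of its singular values.

## A Proofs

Put $c=8r$, so that $\Lambda=2c(2c+1)$. Since $\sigma_*\le8r\delta$ and $\Lambda\le(17r)^2$, we have
$$(c+\tfrac12)\Lambda^r\sigma_*\le C_r\delta.\tag{4}$$

**Lemma 1.** *Suppose all predictive states under consideration lie within $\delta$ of one space of dimension at most $r$. Starting from no anchors, every sequence of repairs keeps $G$ invertible and $m\le r$, and has length at most $r\log_2(1/\delta)$. In particular, dominant anchors exist.*

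*Proof.* Consider the potential $|\det G|/\theta^m$, which starts at $1$. Write $\rho=\psi(s)-z(s)Gy(\psi)$. By Cramer's rule and the Schur complement formula, the four repairs multiply the potential by
$$\theta|(G^{-1})_{ji}|,\qquad |z(s)_i|,\qquad |y(\psi)_j|,\qquad |\rho|/\theta,$$
respectively. Each factor exceeds $2$.

Suppose the fourth repair were applied with $m=r$. The enlarged matrix $M$ would have inverse
$$M^{-1}=\begin{pmatrix}G^{-1}+yz/\rho&-y/\rho\\-z/\rho&1/\rho\end{pmatrix}.$$
Conditions (a)–(c) hold and $|\rho|>2\theta$, so every entry of $M^{-1}$ has magnitude less than $4/\theta$. On the other hand, $M-E$ is singular for some $E$ with entries of magnitude at most $\delta$. In the maximum row sum norm this gives
$$1\le\|M^{-1}\|_\infty\|E\|_\infty<(r+1)^2\,4\delta/\theta=1,$$
a contradiction. Hence $m\le r$ throughout.

The entries of $G$ have magnitude at most $1$. By Hadamard's inequality the potential is at most $(\sqrt r/\theta)^m\le\delta^{-r}$, which bounds the number of repairs. ∎

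For the next two lemmas, fix anchors that are dominant for $(\mathcal S,\mathcal T)$. Define
$$\|x\|_{\mathcal T}=\sup_{\psi\in\mathcal T}|\psi(x)|,\qquad |x|_{\mathcal S}=\inf\Big\{\sum_l|\xi_l|:x=\sum_l\xi_ls_l,\ s_l\in\mathcal S\Big\}.$$
The sums are finite, and $|x|_{\mathcal S}=\infty$ if there is no such representation. For $0\le j\le m$ let
$$Q_j=W\operatorname{diag}(1/\sigma_1,\dots,1/\sigma_j,0,\dots,0)U^\top,\qquad P_jx=\phi(x)Q_j\,b,$$
where $b$ is the column of anchor states. Note that $P_0=0$.

**Lemma 2.** *If $x=x'+e$, then*
$$|P_jx|_{\mathcal S}\le c\big(|x'|_{\mathcal S}+\|e\|_{\mathcal T}/\sigma_j\big)\qquad(1\le j\le m),\tag{5}$$
$$\|x-P_jx\|_{\mathcal T}\le c\big(\sigma_{j+1}|x'|_{\mathcal S}+\|e\|_{\mathcal T}\big)\qquad(0\le j\le m).\tag{6}$$

*Proof.* Condition (a) gives $\sigma_m\ge\theta/(2m)\ge\sigma_*$ when $m\ge1$. The matrices $GQ_j$ and $Q_jG$ are orthogonal projections, and $\|G-GQ_jG\|_2\le\sigma_{j+1}$. For $s\in\mathcal S$ and $\psi\in\mathcal T$, the vectors $z=z(s)$ and $y=y(\psi)$ have Euclidean norm at most $2\sqrt r$. Also $\|\phi(e)\|_2\le\sqrt r\,\|e\|_{\mathcal T}$.

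The coefficients of $P_js$ on the anchor states are $zGQ_j$, with $\ell_1$ norm at most $2r$. Those of $P_je$ are $\phi(e)Q_j$, with $\ell_1$ norm at most $r\|e\|_{\mathcal T}/\sigma_j$. Linearity gives (5).

By condition (d) and $2\theta=4r\sigma_*$,
$$|\psi(s-P_js)|\le2\theta+|z(G-GQ_jG)y|\le4r\sigma_*+4r\sigma_{j+1}\le c\sigma_{j+1}.$$
Further, $|\psi(P_je)|=|\phi(e)Q_jGy|\le2r\|e\|_{\mathcal T}$, so $\|e-P_je\|_{\mathcal T}\le c\|e\|_{\mathcal T}$. Linearity gives (6). ∎

The main step is to find a set of states that damping preserves. We describe it with rescaled K-functionals (see Bergh & Löfström, 1976). For $1\le i\le m+1$ define the seminorm
$$k_i(x)=\inf_{x=x'+e}\big(|x'|_{\mathcal S}+\|e\|_{\mathcal T}/\sigma_i\big),$$
and put $\beta_i=(2c)^{i-1}$. Let $Dx=\phi(x)Q\,b$, with $Q$ as in Definition 3.

**Lemma 3.** *Let $(x_u)$ be a finite family with $\sum_uk_i(x_u)\le\beta_i$ for all $1\le i\le m+1$. Then $(Dx_u)$ satisfies the same inequalities, and*
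$$\sum_u\|x_u-Dx_u\|_{\mathcal T}\le C_r\delta.$$

*Proof.* Put $d_0=1$, and note that $d_{m+1}=0$ because $\lambda_{m+1}=\sigma_{m+1}$. The numbers $\tau_j=d_j-d_{j+1}$ for $0\le j\le m$ are nonnegative and sum to one. They satisfy
$$D=\sum_j\tau_jP_j,\qquad \tau_j\sigma_{j+1}\le\lambda_{j+1}.$$
Let $\mu_i=\lambda_i\beta_i$. Then $\mu_{i+1}=\mu_i/(2c+1)$, so
$$\sum_{l>i}\mu_l\le\frac{\mu_i}{2c}.\tag{7}$$

By (6),
$$\sum_u\|x_u-P_jx_u\|_{\mathcal T}\le c\sigma_{j+1}\beta_{j+1}.\tag{8}$$
Averaging with weights $\tau_j$, and using (7) and (4), gives
$$\sum_u\|x_u-Dx_u\|_{\mathcal T}\le c\sum_{l\ge1}\mu_l\le(c+\tfrac12)\Lambda^m\sigma_*\le C_r\delta.$$

Now fix $i$. For $1\le j<i$, inequality (5) gives
$$\sum_uk_i(P_jx_u)\le\sum_u|P_jx_u|_{\mathcal S}\le c\beta_j\le\beta_i/2.$$
The bound $\beta_i/2$ also holds for $j=0$. For $j\ge i$, inequality (8) gives
$$\sum_uk_i(P_jx_u)\le\beta_i+c\sigma_{j+1}\beta_{j+1}/\sigma_i.$$

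If $d_i=0$, then $\tau_j=0$ for all $j\ge i$, and convexity gives $\sum_uk_i(Dx_u)\le\beta_i/2$. If $d_i>0$, then $\sum_{j<i}\tau_j=1-d_i\ge\lambda_i/\sigma_i$. Convexity and (7) then give
$$\sum_uk_i(Dx_u)\le\beta_i-\frac{\mu_i}{2\sigma_i}+\frac c{\sigma_i}\sum_{l>i}\mu_l\le\beta_i.\qquad∎$$

**Lemma 4.** *For each $t\ge0$ let $D_tx=\phi^t(x)Q^{(t)}b^t$, where $b^t,\phi^t$ are anchors and $Q^{(t)}$ is a matrix. Define*
$$x_\emptyset=f,\qquad x_{uao}=R_{ao}D_{|u|}x_u,\qquad g(w)=(D_{|w|}x_w)(\emptyset).$$
*Then $g$ is a time-varying model with at most $r$ states. It is the damped model if the same anchors and the matrix $Q$ are used at every $t$. Moreover,*
$$f(w)-g(w)=\sum_{uv=w}(x_u-D_{|u|}x_u)(v).\tag{9}$$
*If $N_t$ is the set of nodes at depth $t$ of a plan $\pi$, then*
$$\sum_{w\in\pi}|f(w)-g(w)|\le\sum_t\sum_{u\in N_t}\|x_u-D_tx_u\|.\tag{10}$$

*Proof.* For $|u|=t$ write $D_tx_u=\alpha_ub^t$ with $\alpha_u=\phi^t(x_u)Q^{(t)}$. Then
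$$\alpha_{uao}=\alpha_u\big(\phi^{t+1}_j(R_{ao}b^t_i)\big)_{ij}Q^{(t+1)},\qquad g(u)=\alpha_ub^t(\emptyset),$$
which proves the first two claims. The sum in (9) telescopes, because $(D_{|u|}x_u)(aov)=x_{uao}(v)$. For a fixed node $u$, the words $v$ with $uv\in\pi$ form a plan. Summing (9) in absolute value therefore gives (10). ∎

**Proof of Theorem 1.** Let $\mathcal S$ contain all predictive states and let $\mathcal T$ contain all tests, so that $\|\cdot\|_{\mathcal T}=\|\cdot\|$. Lemma 1 gives dominant anchors. By (2), $\sum_o|R_{ao}x|_{\mathcal S}\le|x|_{\mathcal S}$. Together with (1), this implies
$$\sum_ok_i(R_{ao}x)\le k_i(x).\tag{11}$$

Take $D_t=D$ in Lemma 4 and fix a plan. We claim that $\sum_{u\in N_t}k_i(x_u)\le\beta_i$ for all $t$ and $i$. This holds at $t=0$ because $f=s_\emptyset\in\mathcal S$. It passes from $t$ to $t+1$ by Lemma 3 and (11). By Lemma 3 again, each of the at most $n+1$ levels contributes at most $C_r\delta$ to (10). ∎

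**Proof of Theorem 2.** Let $\mathcal S_t$ be the set of predictive states of histories of length $t$. By Lemma 1, choose $m_t\le r$ anchors that are dominant for $\mathcal S_t$ and all tests. At time $t$, the symbols $\sigma_j$ and $P_j$ refer to these anchors.

Put $B_i=(2c)^i$. We keep counters $E_0,\dots,E_r$, initially zero. At time $t$, let $j$ be the largest index in $\{1,\dots,m_t\}$ with $\sigma_jB_{j-1}\ge E_{j-1}$, or $j=0$ if there is none. Set
$$D_t=P_j,\qquad \Delta_t=2cE_j+c\sigma_*B_r.$$
Then add $\Delta_t$ to each $E_i$ with $i<j$, and reset each $E_i$ with $i\ge j$ to zero. These choices do not depend on the input word, so Lemma 4 defines a model.

Fix a plan. We claim that at the start of step $t$, for each $i$, there are decompositions $x_u=x'_u+e_u$ with
$$\sum_{u\in N_t}|x'_u|_{\mathcal S_t}\le B_i,\qquad\sum_{u\in N_t}\|e_u\|\le E_i.\tag{12}$$
This holds at $t=0$. Assume it at time $t$. If $j<m_t$, then $\sigma_{j+1}B_j<E_j$ by maximality of $j$. If $j=m_t$, then $\sigma_{j+1}=\sigma_*$. In both cases, (6) applied to the decomposition of index $j$ gives
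$$\sum_{u\in N_t}\|x_u-P_jx_u\|\le c(\sigma_{j+1}B_j+E_j)\le\Delta_t.\tag{13}$$
So $(P_jx_u)$ satisfies (12) with the updated counters for $i<j$.

If $j\ge1$, then (5) applied to the decomposition of index $j-1$ gives
$$\sum_{u\in N_t}|P_jx_u|_{\mathcal S_t}\le c(B_{j-1}+E_{j-1}/\sigma_j)\le B_j.$$
The bound $B_j$ is trivial for $j=0$. So $(P_jx_u)$ satisfies (12) with $e_u=0$ for $i\ge j$. By (1) and (2), the shifts carry all these decompositions to time $t+1$. This proves the claim.

It remains to bound $\sum_t\Delta_t$. Let $\Omega=\sum_i2c(2c+1)^iE_i$, which is nonnegative and starts at zero. Since $1+\sum_{i<j}2c(2c+1)^i=(2c+1)^j$, step $t$ satisfies
$$\Delta_t+\Omega_{\rm new}-\Omega_{\rm old}\le(2c+1)^j(\Delta_t-2cE_j)\le c\Lambda^r\sigma_*\le C_r\delta,$$
where $E_j$ is taken before the update. Hence $\sum_{t\le n}\Delta_t\le C_r(n+1)\delta$. Now (10) and (13) give (3). ∎

**Proof of Theorem 3.** Let $w$ have length $n$, and suppose that the current anchors are dominant for $(\mathcal S^w_t,\mathcal T^w_t)$ for every $t$. Let $k_i^t$ be the seminorms defined by this pair. The shift $R_{w_{t+1}}$ maps $\mathcal S^w_t$ into $\mathcal S^w_{t+1}$, and it satisfies $\|R_{w_{t+1}}x\|_{\mathcal T^w_{t+1}}\le\|x\|_{\mathcal T^w_t}$. Hence
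$$k_i^{t+1}(R_{w_{t+1}}x)\le k_i^t(x).$$
Since $f\in\mathcal S^w_0$, induction with Lemma 3 shows that the prefix $u$ of length $t$ satisfies
$$k^t_i(x_u)\le\beta_i\ \text{ for all }i,\qquad\|x_u-Dx_u\|_{\mathcal T^w_t}\le C_r\delta.$$
Evaluation at $w_{(t,n]}$ belongs to $\mathcal T^w_t$. So (9) gives $|f(w)-g(w)|\le C_r(n+1)\delta$.

A larger error therefore implies that dominance fails for some $t$. Lemma 1 bounds the number of repairs. Checking all $t$ needs at most $(r+1)^2(n+1)^3$ values of $f$, and building the new model needs $O(|\mathcal A|r^2)$ more. ∎

Both lower bounds use the Hadamard matrix $\chi(a,b)=(-1)^{\langle a,b\rangle}$, indexed by $a,b\in\mathbb F_2^\ell$. With $N=2^\ell$, all its singular values equal $\sqrt N$.

**Proof of Proposition 1.** The example follows the counting quasimorphisms of Brooks (1981). Take $\mathcal A=\mathbb F_2^\ell$ and
$$f(w)=(1-\delta)^{\#\{i\,:\,\chi(w_i,w_{i+1})=-1\}}.$$
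Then $|f(uv)-f(u)f(v)|\le\delta$, so $f$ has $\delta$-rank at most $1$. Suppose an $m$-state model $g$ has error below $n\delta/5$ on all words of length $3n$. In particular $|g|\le2$ on these words.

Let $\mathcal D_\pm$ be the uniform distribution on triples $(a,b,0)$ with $\chi(a,b)=\pm1$. In a word made of $n$ triples, fix all but one. The values of $g$ then form a matrix $\Gamma(a,b)$ of rank at most $m$, whose nuclear norm is at most $2N\sqrt m$. For uniform $a,b$ it follows that $|\mathbb E\,\chi\Gamma|\le2\sqrt{m/N}$. Since
$$\mathbb E_{\mathcal D_\pm}\Gamma=\frac{\mathbb E\,\Gamma\pm\mathbb E\,\chi\Gamma}{1\pm1/N},$$
these two means differ by $O(\sqrt{m/N})$.

Changing one triple at a time, the means of $g$ under $\mathcal D_+^n$ and $\mathcal D_-^n$ differ by $O(n\sqrt{m/N})$. The means of $f$ differ by $1-(1-\delta)^n\ge n\delta/2$. For large $\ell$ this contradicts the assumed error. ∎

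**Proof of Proposition 2.** Fix $h\ge1$, and put $\ell=4^h$ and $\kappa=4\ell+3$. In this proof, matrix norms are maximum row sums.

*Blocks.* A block $x=(a,b)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$ is written as the bits of $a$ followed by the bits of $b$. Consider the acyclic graph on the $S=2\ell+1$ nodes $0,1',1,\dots,\ell',\ell$ with edges

- $i-1\to i$ of weight $1-a_i$,
- $i-1\to i'$ of weight $a_i$,
- $i'\to i$ of weight $1-2b_i$.

Let $M(x)$ be the identity minus its weighted adjacency matrix. Then $M(x)$ is affine in the bits of $x$. Each node has at most one outgoing edge of nonzero weight, and that weight is $\pm1$. Hence
$$\|M(x)\|\le2,\qquad1+2\|M(x)^{-1}\|\le\kappa,\qquad (M(x)^{-1})_{0\ell}=\chi(a,b).$$

*The function.* Read a string of $2^{j+1}-1$ blocks as a complete binary tree whose root is the middle block. For a single block put $F(x)=M(x)^{-1}$. For a string $YxZ$ with middle block $x$ put
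$$F(YxZ)=F(Y)+F(Z)-F(Y)M(x)F(Z).\tag{14}$$
This is a two-sided form of the inversion step of Schulz (1933).

Let $\nu(w)$ be the number of adjacent pairs of unequal blocks in $w$. By induction, $F(YxZ)=M(x)^{-1}$ whenever $\nu(Yx)=0$ or $\nu(xZ)=0$. In the remaining case, (14) gives
$$1+2\|F(YxZ)\|\le(1+2\|F(Y)\|)(1+2\|F(Z)\|).$$
Since $\nu(YxZ)=\nu(Yx)+\nu(xZ)$, a second induction yields
$$1+2\|F(w)\|\le\kappa^{\max\{1,\nu(w)\}}.\tag{15}$$

Next we use a small-bias set (Naor & Naor, 1993). By Hoeffding's inequality and a union bound over the nonzero vectors of $\mathbb F_2^{2\ell}$, there are $\kappa^5$ vectors $\zeta$ such that
$$L(x,x')=\kappa^{-5}\sum_\zeta(-1)^{\langle\zeta,x+x'\rangle}$$
has magnitude at most $\kappa^{-2}$ whenever $x\ne x'$. Also $L(x,x)=1$.

Let $B=2^{h+1}-1$ and $n=2\ell B$. For a word $w=x_1\cdots x_B$ of length $n$ put
$$f(w)=F(w)_{0\ell}\prod_{i<B}L(x_i,x_{i+1}),$$
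and let $f$ vanish at all other lengths. Then $f((ab)^B)=\chi(a,b)$, and $|f|\le1$ by (15).

*Approximate rank.* Fix a position at which words of length $n$ are cut. Choose a block $x$ such that every other block lies entirely on one side of the cut, and let $X$ be the value of $F$ on the subtree rooted at $x$. At an ancestor $x'$, formula (14) maps the current value $X'$ to
$$X'\big(I-M(x')F(Z)\big)+F(Z)\qquad\text{or}\qquad\big(I-F(Y)M(x')\big)X'+F(Y).$$
Unrolling gives $F(w)=T+T_1XT_2$. Here $T_1$ depends only on the prefix and $T_2$ only on the suffix. The matrix $T$ is a sum of at most $h$ products of a prefix matrix and a suffix matrix. So $T_{0\ell}$ has rank at most $hS$ across the cut. At most two factors $L$ straddle the cut, so the product of all factors $L$ has rank at most $\kappa^{10}$.

Suppose $x$ is an internal node, with subtrees $Y$ and $Z$. Split $M(x)=M'+M''$ into a prefix part and a suffix part. Then
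$$X=F(Y)\big(I-M''F(Z)\big)+\big(I-F(Y)M'\big)F(Z),$$
so $f$ has rank at most $(h+2)S\kappa^{10}$ across the cut.

Suppose $x$ is a leaf. We drop the term $T_1XT_2$, leaving rank at most $hS\kappa^{10}$. Together, $T_1$ and $T_2$ contain one factor $I-M(x')F(Z)$ or $I-F(Y)M(x')$ for each of the $h$ ancestors. Let $\nu_j$ be the corresponding count $\nu(x'Z)$ or $\nu(Yx')$. The factor vanishes if $\nu_j=0$, and otherwise has norm at most $\kappa^{\nu_j}$ by (15). These $h$ strings are disjoint, so $\sum_j\nu_j\le\nu(w)$. The resulting change in $f(w)$ is therefore zero unless every $\nu_j\ge1$, and in that case it is at most
$$\kappa\cdot\kappa^{\sum_j\nu_j}\cdot\kappa^{-2\nu(w)}\le\kappa^{1-h}.$$

Adding the approximating row spaces of the $n+1$ cuts shows that $f$ has $\delta$-rank at most $r_h$, where
$$\delta=\kappa^{1-h},\qquad r_h=(n+1)(h+2)S\kappa^{10}=2^{\Theta(h)}.$$

*Model error.* Let $g$ have $m\le2^{2^h/8}$ states. Expand the matrix product at the $2B-1$ boundaries between half-blocks. This shows that the matrix $(g((ab)^B))_{a,b}$ has rank at most $m^{2B}\le2^{\ell/2}$. By the Eckart–Young theorem, its mean squared distance from $\chi$ is at least $1-2^{-\ell/2}$. So $g$ errs by at least $1/2$ on some word of length $n$, whereas $(n+1)\delta=2^{-2h^2+O(h)}$.

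Given $r$, take the largest $h$ with $r_h\le r$. Then $h=\Theta(\log r)$, and the proposition follows. ∎
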